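# A Sharp Higher-Order Fiedler Inequality with Application to Task-Feature Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-Feature Collaborative Learning (TFCL) pushes a $d\times T$ parameter matrix toward $k$ blocks by penalizing the sum of the $k$ smallest eigenvalues of a bipartite graph Laplacian. We ask how small this penalty can be on a matrix at unit distance from every $k$-block matrix, and answer the question for every connected pattern of admissible edges. On $N$ vertices, the least ratio of the eigenvalue sum to the minimum $k$-cut equals the least algebraic connectivity of a subtree with $N-k+2$ vertices. In particular, every weighted graph satisfies $\lambda_1+\dots+\lambda_k\ge 2\big(1-\cos\frac{\pi}{N-k+2}\big)\,\mathrm{cut}_k$, which extends Fiedler's inequality sharply from $k=2$ to all $k$. The proof rounds the spectrum to a cut by sampling a determinantal forest. For TFCL we then find two sharp thresholds on the penalty weight. Above the first, all global minimizers are block-diagonal. Above the second, so are all critical points and all but finitely many iterates. For $k\le\min(d,T)$, the thresholds differ by a factor of order $\min(d,T)$.

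**Index Terms.** Block-diagonal regularizer, minimum $k$-cut, algebraic connectivity, determinantal sampling, exact penalty.

## 1 Introduction

A weighted graph has at least $k$ components exactly when its $k$ smallest Laplacian eigenvalues vanish. Their sum is therefore a popular substitute for a combinatorial block constraint. Yang, Xu, Cao and Huang [1] apply it to the bipartite graph joining $d$ features to $T$ tasks, in order to stop unrelated groups from sharing parameters.

The penalty and the constraint have the same zero set. This does not tell us what a small penalty certifies, or how heavily it must be weighted before blocks appear. We therefore ask:

> *How much weight may have to be deleted from a matrix to obtain $k$ blocks, per unit of the regularizer, and how does the answer depend on the shape of the matrix?*

Two examples with $k=2$ and $N=d+T$ show what is involved.

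**Example 1.** Let $d=T$, and put ones on the diagonal and superdiagonal. The graph is a path. A whole entry must be deleted to split it, yet the regularizer is about $\pi^2/N^2$. When $T\gg d$, no path visits every vertex, so a better constant may be possible.

**Example 2.** Put weight $1/2$ on a cycle through all $N$ vertices. Splitting it also costs 1. Its total weight is only $N/2$, so it dominates no average of unit-weight spanning trees. Hence concavity of the regularizer in the edge weights does not reduce the question to trees.

We show that unit-weight trees are nevertheless always extremal. The argument has three steps.

**Step 1.** We sample a forest with $k$ components from the top eigenspace of the Laplacian and bound the expected weight between its components.

**Step 2.** We identify the extremal tree for complete and complete bipartite graphs.

**Step 3.** We apply the bound to the TFCL objective, and solve a second extremal problem on trees to treat its critical points.

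The contributions are as follows.

- **(C1)** The optimal constant between the regularizer and the minimum $k$-cut, for every connected graph and every $k$, with a rounding algorithm that attains it (Theorem 1).
- **(C2)** Its value for unrestricted graphs and for $d\times T$ matrices (Theorem 2).
- **(C3)** Sharp penalty thresholds for global minimizers and for critical points of TFCL, without any eigengap assumption (Theorems 3 and 4).

## 2 Related Work

**Block-Diagonal Regularization.** The eigenvalue-sum penalty is used for graph clustering in [2] and subspace clustering in [3]. Carmichael [4] treats a normalized variant and shows that a penalized minimizer solves the constrained problem *if* its penalty vanishes. In [5] he proves statistical oracle properties for a folded concave variant. Here we determine the weight that forces the unnormalized penalty to vanish. Passing from an error bound to an exact penalty is Clarke's classical principle [6]. The error bound and the sharp thresholds are what we add.

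**Eigenvalues and Cuts.** The closest result is Fiedler's inequality $\lambda_2\ge2\eta(1-\cos(\pi/N))$, where $\eta$ is the edge connectivity [7]. A variational proof appears in [8]. Applying it to $k-1$ successive splits gives a constant of order $N^{-2}$ that ignores the shape of the matrix. Friedman [9] minimizes individual higher eigenvalues over connected unweighted graphs. Trees of least algebraic connectivity with given diameter, domination number or matching number are found in [10], [11], [12]. Those bounds do not grow with the cut value.

Higher-order Cheeger inequalities [13], recently sharpened in [14], concern conductance and involve a square root of the eigenvalue. Our bound is linear and concerns the total deleted weight. The variance problem in Appendix B is dual to Fiedler's absolute algebraic connectivity [15], [16].

**Determinantal Sampling.** Our distribution is the projection determinantal process used for column subset selection in [17], [18], applied to a weighted incidence matrix. Evaluating an expectation over $q$-sets by summing over $(q+1)$-sets is an idea from volume sampling [19]. Those works bound squared distances to the selected span. We bound the total weight of the columns outside it.

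## 3 Eigenvalue Sums and Minimum Cuts: The General Framework

**Notations.** Let $H=(V,E)$ be a connected simple graph of admissible edges on $N$ vertices. Fix $2\le k\le N$ and put
$$m=N-k+2.$$
Orient the edges arbitrarily, and let $B$ be the incidence matrix, with columns $b_e$. A subscript $X\subseteq E$ selects columns. For $w\in\mathbb R^E$, define
$$L(w)=\sum_e|w_e|\,b_eb_e^\top,\qquad \Omega(w)=\sum_{i=1}^k\lambda_i(L(w)),$$
with eigenvalues in ascending order. TFCL is the case $H=K_{d,T}$, where $w$ lists the entries of the parameter matrix.

Let $\mathcal B=\{w:\Omega(w)=0\}$. This is the set of $w$ whose support has at least $k$ components, isolated vertices included. The minimum $k$-cut is
$$\mathrm{cut}_k(w)=\min_{w'\in\mathcal B}\|w-w'\|_1 .$$

For a nonempty forest $X\subseteq E$, let $a(X)=\lambda_{\min}(B_X^\top B_X)$. For a tree, this is the algebraic connectivity. Put
$$a_k(H)=\min\{a(S): S\text{ is a subtree of }H\text{ with }m\text{ vertices}\}.$$
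For a forest $F$, let $\partial F$ be the set of edges of $H$ that join different components of $(V,F)$.

**The rounding procedure.** If $w\notin\mathcal B$, then $L(w)$ has rank greater than $q:=N-k$, so the following steps are defined.

> **Algorithm 1: Determinantal rounding**
>
> **Input:** $w\notin\mathcal B$.
>
> 1. Put $A=B\,\mathrm{diag}(\sqrt{|w_e|})$, so that $AA^\top=L(w)$.
> 2. Let the diagonal matrix $\Lambda$ hold the $q$ largest eigenvalues of $L(w)$, and let $Q$ hold orthonormal eigenvectors for them. Put $Y=\Lambda^{-1/2}Q^\top A$.
> 3. Draw a set $F$ of $q$ edges with probability $p(F)=\det(Y_F)^2$.
>
> **Output:** $\widehat w$, obtained from $w$ by setting the entries in $\partial F$ to zero.

Since $YY^\top=I_q$, the Cauchy–Binet formula shows that $p$ is a probability distribution. (An empty determinant equals 1.) Given $Y$, it can be sampled with polynomially many arithmetic operations [17], [18].

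If $p(F)>0$, the columns of $B_F$ are independent. Then $(V,F)$ is a forest with exactly $k$ components, and so $\widehat w\in\mathcal B$.

**Theorem 1 (Sharp Error Bound).** *For every $w\in\mathbb R^E$,*
$$\Omega(w)\ \ge\ a_k(H)\,\mathrm{cut}_k(w),\tag{1}$$
*and no larger constant is valid. Moreover, for $w\notin\mathcal B$, Algorithm 1 satisfies*
$$\mathbb E\,\|w-\widehat w\|_1\le \Omega(w)/a_k(H).\tag{2}$$

The proof uses two lemmas. The second is a standard consequence of Cauchy–Binet.

**Lemma 1.** *Every forest $X\subseteq E$ with $m-1$ edges has $a(X)\ge a_k(H)$.*

*Proof.* The matrix $B_X^\top B_X$ is block diagonal, with one block for each nontrivial component. Such a component has at most $m$ vertices. As $H$ is connected, it extends to a subtree $S$ with exactly $m$ vertices. Its block is a principal submatrix of $B_S^\top B_S$, so its least eigenvalue is at least $a(S)$. ∎

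**Lemma 2.** *Let $Y\in\mathbb R^{q\times E}$ satisfy $YY^\top=I_q$. Order $E$. For $X=\{e_0<\dots<e_q\}$, let $y^X\in\mathbb R^E$ vanish outside $X$ and have entries $y^X_{e_i}=(-1)^i\det Y_{X-e_i}$. Then*
$$\sum_{|X|=q+1}y^X(y^X)^\top=I-Y^\top Y.$$

*Proof.* Given $z\in\mathbb R^E$, form $M$ by placing the row $z^\top$ above $Y$. Expansion along that row gives $\det M_X=\langle z,y^X\rangle$. Therefore
$$\sum_X\langle z,y^X\rangle^2=\det(MM^\top)=\det\begin{pmatrix}\|z\|^2&(Yz)^\top\\ Yz&I_q\end{pmatrix}=\|z\|^2-\|Yz\|^2.\qquad∎$$

*Proof of Theorem 1.* We may assume $w\notin\mathcal B$. Since $AY^\top=Q\Lambda^{1/2}$, Lemma 2 gives
$$\sum_{|X|=q+1}\|Ay^X\|^2=\operatorname{tr}L(w)-\operatorname{tr}\Lambda=\Omega(w).\tag{3}$$
The vector $Ay^X$ is $B_X$ applied to $(\sqrt{|w_e|}\,y^X_e)_{e\in X}$. Also, $(y_e^X)^2=p(X-e)$ for $e\in X$. If $X$ is a forest, it has $q+1=m-1$ edges, and Lemma 1 yields
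$$\|Ay^X\|^2\ge a_k(H)\sum_{e\in X}|w_e|\,p(X-e).$$

Discard the other terms of (3). The map $(X,e)\mapsto(X-e,e)$ is a bijection from $(q+1)$-edge forests with a marked edge to pairs $(F,e)$ in which $F$ is a $q$-edge forest and $e\in\partial F$. Hence
$$\Omega(w)\ge a_k(H)\sum_Fp(F)\sum_{e\in\partial F}|w_e|=a_k(H)\,\mathbb E\|w-\widehat w\|_1 .$$
This is (2), and (1) follows because $\widehat w\in\mathcal B$.

For optimality, let $S$ attain $a_k(H)$ and take $w=\mathbf 1_S$. Its graph consists of $S$ and $k-2$ isolated vertices. Thus $\Omega(w)=a(S)$ and $\mathrm{cut}_k(w)=1$. ∎

**Remark 1.** The same constant is optimal when the distance to $\mathcal B$ is measured in any $\ell_p$ norm, including the Frobenius norm. These distances are at most the $\ell_1$ distance, and all equal 1 at $\mathbf 1_S$.

**Remark 2.** Theorem 1 strengthens Fiedler's inequality already for $k=2$. A connected graph with edge connectivity $\eta$ satisfies
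$$\lambda_2\ \ge\ \eta\cdot\min\{a(S):S\text{ is one of its own spanning trees}\}.$$
So any lower bound valid for all its spanning trees may be multiplied by $\eta$. This applies, for example, to the matching-number bound of [12].

**Explicit constants.** For $3\le\ell\le m-1$, the *balanced double broom* $R_{m,\ell}$ is a path on $\ell-1$ vertices with $m-\ell+1$ leaves divided as evenly as possible between its two ends. It has $m$ vertices and diameter $\ell$. The tree $R_{m,m-1}$ is a path.

**Theorem 2 (Complete and Task-Feature Graphs).**

*(a) Every weighted graph on $N$ vertices satisfies*
$$\sum_{i=1}^k\lambda_i\ \ge\ 2\Big(1-\cos\frac{\pi}{N-k+2}\Big)\mathrm{cut}_k ,$$
*and the constant is optimal for all $2\le k\le N$.*

*(b) Let $H=K_{d,T}$, with $s=\min(d,T)\ge2$ and $k\le N-2$. Put $\ell=\min(m-1,2s)$. Then*
$$a_k(K_{d,T})=a(R_{m,\ell}),\qquad \frac{m(\ell-2)}{12}\le\frac1{a(R_{m,\ell})}\le\frac{m\ell}4 .$$

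The proof is in Appendix A. In the omitted bipartite cases every subtree with $m$ vertices is a star, so the constant is 1 for $k<N$ and 2 for $k=N$.

For $k\le s$, the constant in (b) has order $1/(dT)$. This exceeds the order $N^{-2}$ by an unbounded factor for elongated matrices.

## 4 Optimization

Let $\Gamma=\{U=U^\top:0\preceq U\preceq I,\ \operatorname{tr}U=k\}$ and $D_e(U)=b_e^\top Ub_e$. By Ky Fan's principle [1, Thm. 2],
$$\Omega(w)=\min_{U\in\Gamma}\sum_e|w_e|D_e(U).$$
For $\alpha_1,\alpha_2>0$, the base model of [1] is
$$(\boldsymbol P)\qquad\min_{w,\ U\in\Gamma}\ \mathcal J(w)+\alpha_1\sum_e|w_e|D_e(U)+\frac{\alpha_2}2\|w\|^2 .$$
Eliminating $U$ leaves
$$\Phi(w)=\mathcal J(w)+\alpha_1\Omega(w)+\tfrac{\alpha_2}2\|w\|^2.$$

We assume that $\mathcal J\ge0$ has a $\varrho$-Lipschitz gradient. Fix a starting point $w^0$. Let $\mathcal K$ be a closed ball about the origin of radius at least $\sqrt{2\Phi(w^0)/\alpha_2}$, or the whole space. It contains every $w$ with $\Phi(w)\le\Phi(w^0)$. Let $G>0$ bound $\|\nabla\mathcal J\|_\infty$ on $\mathcal K$. If $w^0\in\mathcal B$, both $\mathcal K$ and $G$ can be chosen independently of $\alpha_1$.

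### 4.1 Subroutines

For a constant $C>\varrho$, the TFCL iteration alternates two updates:
$$U^t\in\arg\min_{U\in\Gamma}\langle L(w^{t-1}),U\rangle,\tag{4}$$
$$w^t=\arg\min_w\Big\{\langle\nabla\mathcal J(w^{t-1}),w\rangle+\frac C2\|w-w^{t-1}\|^2+\alpha_1\sum_e|w_e|D_e(U^t)+\frac{\alpha_2}2\|w\|^2\Big\}.\tag{5}$$
We allow any choice of minimizer in (4).

### 4.2 Theoretical Analysis

#### 4.2.1 Global Minimizers

Call a loss *$G$-admissible* if it is nonnegative and convex, has a Lipschitz gradient, and satisfies $\|\nabla\mathcal J\|_\infty\le G$ everywhere.

**Theorem 3 (Exact Penalty).** *Let $a=a_k(H)$.*

*(a) If $\alpha_1>G/a$, the global minimizers of $\Phi$ are exactly the minimizers of $\mathcal J+\frac{\alpha_2}2\|\cdot\|^2$ over $\mathcal B$. From any $w\in\mathcal K\setminus\mathcal B$, one run of Algorithm 1 strictly decreases $\Phi$ with probability at least $1-G/(a\alpha_1)$.*

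*(b) If $\alpha_1<G/a$, there is a $G$-admissible loss for which no global minimizer lies in $\mathcal B$.*

*Proof of (a).* We have $\|\widehat w\|\le\|w\|$, so the segment from $w$ to $\widehat w$ lies in $\mathcal K$. Since $\Omega(\widehat w)=0$,
$$\Phi(\widehat w)-\Phi(w)\le G\|w-\widehat w\|_1-\alpha_1\Omega(w).$$
By (2) and Markov's inequality, the right side is nonnegative with probability at most $G/(a\alpha_1)<1$. Global minimizers exist by coercivity and lie in $\mathcal K$. They must therefore lie in $\mathcal B$, where the two objectives agree. ∎

Part (b) is proved in Appendix C.

#### 4.2.2 Grouping Effect at Critical Points

Let $k\le N-2$. Take either $H=K_{d,T}$ with $s\ge2$ and $\ell$ as in Theorem 2(b), or $H=K_N$ with $\ell=m-1$. Define
$$\nu=\frac{m\ell^2}4-\frac{\ell(\ell^2-1)}6-\chi\,\frac{\ell^2}{4m},\qquad \chi=\begin{cases}1,&m-\ell\text{ even},\\0,&m-\ell\text{ odd}.\end{cases}\tag{6}$$
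Inequality (7) in Appendix A gives $m\ell^2/12\le\nu\le m\ell^2/4$. The next statement, proved in Appendix B, says that every feasible $U$ already separates the vertices into $k$ groups.

**Proposition 1.** *For every $U\in\Gamma$, the graph $(V,\{e\in E:D_e(U)<1/\nu\})$ has at least $k$ components.*

**Theorem 4 (Grouping Effect).**

*(a) If $\alpha_1>G\nu$, every critical point $(w,U)$ of $(\boldsymbol P)$ with $w\in\mathcal K$ has $w\in\mathcal B$. The number of $t\ge1$ with $w^t\notin\mathcal B$ is at most*
$$\frac{2C^2\,\Phi(w^0)}{(C-\varrho)(\alpha_1/\nu-G)^2}.$$

*(b) If $\alpha_1<G\nu$, there are a $G$-admissible loss and a point $w^\circ\notin\mathcal B$ that is both a strict local minimizer of $\Phi$ and a fixed point of (4)–(5).*

*Proof of (a).* At a critical point, every $e$ with $w_e\ne0$ satisfies
$$\partial_e\mathcal J(w)+\alpha_2w_e+\alpha_1D_e(U)\operatorname{sgn}w_e=0 .$$
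Hence $D_e(U)\le G/\alpha_1<1/\nu$ on the support of $w$. Proposition 1 gives $w\in\mathcal B$.

For the iterates, compare $w^t$ with $w^{t-1}$ in (5). The descent lemma and (4) give
$$\Phi(w^t)\le\Phi(w^{t-1})-\tfrac{C-\varrho}2\|w^t-w^{t-1}\|^2 .$$
Thus all iterates lie in $\mathcal K$, and
$$\sum_t\|w^t-w^{t-1}\|^2\le\frac{2\Phi(w^0)}{C-\varrho}.$$

Suppose $w^t\notin\mathcal B$. By Proposition 1, some $e$ has $w^t_e\neq0$ and $D_e(U^t)\ge1/\nu$. The optimality condition of (5) at $e$ gives
$$\alpha_1/\nu\le G+C|w_e^t-w_e^{t-1}|.$$
Each such $t$ therefore contributes at least $(\alpha_1/\nu-G)^2/C^2$ to the sum. ∎

Part (b) is proved in Appendix C.

### 4.3 Discussion

The ratio of the two thresholds satisfies $\ell/3\le a\nu\le9\ell$. In the window $G/a<\alpha_1<G\nu$ the relaxation is exact, yet the iteration can stop at a strict local minimizer with too few blocks. Algorithm 1 escapes every such point in $\mathcal K$ with the probability given in Theorem 3. For the dimensions simulated in [1], namely $d=80$, $T=100$ and $k=5$, the constants are $1/a\approx3.2\times10^3$ and $\nu=450160$.

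Theorem 6 of [1] also addresses grouping, but its hypothesis, as printed in the arXiv version, cannot be met. It requires $\xi<\sqrt2\beta/32$, where $\beta\le2$ and
$$\xi=\frac{(\sqrt N+\sqrt2)\,C_0}{\lambda_{k+1}(L(w))}$$
for an iterate with $\|w\|\le C_0$. All weighted degrees are then at most $\sqrt N C_0$. Hence $\lambda_{k+1}\le2\sqrt NC_0$, and so $\xi>1/2>\sqrt2\beta/32$.

Theorem 4 gives a guarantee whose hypothesis can be met, but its conclusion is different. It ensures at least $k$ components, some of which may be single vertices, and it does not assert recovery of a planted partition. Both thresholds are worst-case over losses, so a particular dataset may need much less.

## 5 Conclusion

The worst-case ratio of the block-diagonal regularizer to the minimum $k$-cut is attained by a unit-weight tree on $N-k+2$ vertices. This tree is a path for unrestricted graphs and a balanced double broom for task-feature graphs. A determinantal forest achieves the corresponding bound in expectation. The same double broom, with two different weightings, determines the penalty needed to make global minimizers and critical points of TFCL block-diagonal.

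## Appendix A: Proof of Theorem 2

For Euclidean vectors $(f_v)_{v\in Z}$ with mean $\bar f$, write $\operatorname{Var}_Z(f)=\sum_{v\in Z}\|f_v-\bar f\|^2$. For $1\le j\le m-1$, put
$$\psi(j)=\sum_{i=0}^j\Big(i-\frac j2\Big)^2+(m-j-1)\frac{j^2}4=\frac{mj^2}4-\frac{j(j^2-1)}6 .$$
Then
$$\psi(j)-\frac{j^2}{4m}\ \ge\ j^2\Big(\frac m4-\frac{m-1}6-\frac1{4m}\Big)\ \ge\ \frac{mj^2}{12}.\tag{7}$$

**Proof of (a).** Among trees on $m$ vertices, the path has the least algebraic connectivity, namely $2(1-\cos(\pi/m))$ [7]. Apply Theorem 1 with $H=K_N$.

**Proof of (b).** We use two known facts, stated as Lemmas 2.3 and 2.4(1) of [12].

- Among trees of order $m$ and diameter $j\ge3$, the tree $R_{m,j}$ minimizes $a$ [10].
- If one end of a double broom has at least two leaves, then removing one of them and lengthening the central path by one vertex decreases $a$ [11].

Together they show that $a(R_{m,j})$ decreases with $j$. A tree of diameter 2 has $a=1$. The tree $R_{m,\ell}$ contains a four-vertex path, so $a(R_{m,\ell})\le2-\sqrt2$. Hence $R_{m,\ell}$ minimizes $a$ among trees of order $m$ and diameter at most $\ell$.

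A path in $K_{d,T}$ has at most $2s$ edges, so every subtree of order $m$ has diameter at most $\ell$. It remains to embed $R_{m,\ell}$ in $K_{d,T}$. If $\ell=2s$, its colour classes have sizes $s$ and $m-s\le\max(d,T)$. Otherwise it is a path on $m\le2s$ vertices. It embeds in both cases, so $a_k(K_{d,T})=a(R_{m,\ell})$.

For the estimates, let $x$ be a unit vector with zero sum on $R_{m,\ell}$. Then $(\max x-\min x)^2\ge4/m$. Cauchy–Schwarz along a path between the extremes gives the familiar bound $a\ge4/(m\ell)$.

Conversely, put $j=\ell-2$. Give the central path the values $-j/2,\dots,j/2$, and give each leaf the value of its neighbour. The Laplacian quadratic form equals $j$, and the variance is at least $\psi(j)-j^2/(4m)$. By (7), $1/a\ge mj/12$. ∎

## Appendix B: Proof of Proposition 1

**Lemma 3.** *Let $S$ be a tree of order $m$ and diameter at most $\ell$, where $3\le\ell\le m-1$. If $\|f_u-f_v\|\le1$ on its edges, then $\operatorname{Var}_S(f)\le\nu$.*

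*Proof.* Regard the edges as unit segments and extend $f$ affinely along them. For every point $o$ of the tree,
$$\operatorname{Var}_S(f)\le\sum_v\|f_v-f_o\|^2\le\sum_v\operatorname{dist}(v,o)^2.\tag{8}$$
Let $j$ be the diameter and let $o$ be the midpoint of a longest path. Every vertex is within $j/2$ of $o$, so the last sum is at most $\psi(j)$. Note that $\psi(\ell)-\nu<\ell/4$.

*Case 1: $j<\ell$.* For $2\le i\le m-1$,
$$\psi(i)-\psi(i-1)=\frac{m(2i-1)}4-\frac{i(i-1)}2\ge\frac{3i-1}4 .$$
Thus $\psi(j)\le\psi(\ell)-(3\ell-1)/4\le\nu$.

*Case 2: $j=\ell$, and some vertex off the path is at distance less than $\ell/2$ from $o$.* That distance is at most $\ell/2-1$. The last sum in (8) is then at most $\psi(\ell)-(\ell-1)\le\nu$.

*Case 3: $j=\ell$, and all vertices off the path are at distance $\ell/2$ from $o$.* The neighbour of such a vertex toward $o$ must lie on the path, so $S$ is a double broom. If $\chi=0$, we are done.

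If $\chi=1$, the number of leaves is odd, so one end has $\Delta\ge1$ more leaves than the other. Move $o$ toward that end by $t=\ell/(2m)$. Since $t<1/2\le\ell/2-1$, it stays on the central path. The last sum in (8) becomes
$$\psi(\ell)-t\Delta\ell+mt^2\le\psi(\ell)-\frac{\ell^2}{4m}=\nu.\qquad∎$$

**Lemma 4.** *Let $X\subseteq E$ be a forest with $m-1$ edges, and suppose $\|f_u-f_v\|\le1$ on its edges. Then $\sum_Z\operatorname{Var}_Z(f)\le\nu$, where $Z$ ranges over its components.*

*Proof.* Choose a central vertex in each component, and translate that component so that this vertex is at the origin. Place the components in mutually orthogonal subspaces and identify the chosen vertices.

The result is a tree of order $m$. Its diameter is at most $m-1$. For $H=K_{d,T}$ it is also at most $2s$, since each component has radius at most $s$. By orthogonality, its variance is
$$\sum_Z\Big(\sum_{v\in Z}\|f_v\|^2-\frac1m\Big\|\sum_{v\in Z}f_v\Big\|^2\Big)\ \ge\ \sum_Z\operatorname{Var}_Z(f),$$
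where we used $|Z|\le m$. Now apply Lemma 3. ∎

*Proof of Proposition 1.* Suppose the graph has fewer than $k$ components. Then it contains a forest $X$ with $m-1$ edges, all satisfying $D_e(U)\le\tau$ for some $0<\tau<1/\nu$.

Let $P$ be the orthogonal projector onto the span of the indicators of the $k-1$ components of $(V,X)$. Let $f_v$ be the columns of $U^{1/2}$, so that $D_{uv}(U)=\|f_u-f_v\|^2$. Since $U\preceq I$, we have $\langle U,P\rangle\le k-1$. Lemma 4, after scaling, gives
$$1\le\langle U,I-P\rangle=\sum_Z\operatorname{Var}_Z(f)\le\tau\nu<1,$$
a contradiction. ∎

## Appendix C: Sharpness of the Thresholds

Let $h_\varepsilon(t)=t^2/(2\varepsilon)$ for $|t|\le\varepsilon$, and $h_\varepsilon(t)=|t|-\varepsilon/2$ otherwise. For $y\in\mathbb R^E$, the loss
$$\mathcal J(w)=G\sum_eh_\varepsilon(w_e-y_e)\tag{9}$$
is $G$-admissible. In TFCL it is Huber regression with an identity design for each task.

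**Proof of Theorem 3(b).** Let $S$ attain $a_k(H)$, and take $y=\theta\mathbf 1_S$ and $\varepsilon=\theta^2$. Then
$$\Phi(y)=\alpha_1a\theta+\tfrac{\alpha_2}2(m-1)\theta^2.$$
Every $w\in\mathcal B$ vanishes on some edge of $S$, so $\Phi(w)\ge G(\theta-\theta^2/2)$. Since $\alpha_1a<G$, this exceeds $\Phi(y)$ for small $\theta>0$. ∎

**Proof of Theorem 4(b).** Embed $R=R_{m,\ell}$ in $H$.

*The weights.* Let $x_v\in[-\ell/2,\ell/2]$ be the signed distance from the midpoint of $R$, and let $\bar x$ be its mean. Put $z=x-\bar x$ on $R$ and $z=0$ elsewhere. Then
$$|\bar x|=\frac{\chi\ell}{2m}<\frac12,\qquad\|z\|^2=\nu.$$

Orient the edges of $R$ so that $b_e^\top z=1$. Let $\omega_e$ be the sum of $z$ over the component of $R-e$ containing the endpoint of $e$ with the larger value. Put $\omega_e=0$ off $R$.

On the central path, $\omega_e>0$, because all values on one side of $e$ exceed all values on the other. On a leaf edge, $\omega_e=\ell/2\pm\bar x>1$. The vector $\omega$ is the unique flow on $R$ with $B\omega=z$, so $L(\omega)z=z$.

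*The spectrum.* On the vertices of $R$, there are two kinds of invariant subspace, and together they span the whole space.

- Vectors supported on the leaves at one end and summing to zero are eigenvectors. Their eigenvalue is the leaf weight, which exceeds 1.
- On vectors that are constant on the leaves at each end, $L(\omega)$ acts as a tridiagonal matrix with negative off-diagonal entries. By the Sturm oscillation theorem, its eigenvalues are simple, and the eigenvector of the $i$-th smallest has $i-1$ sign changes.

The vector $z$ is of the second kind and changes sign once. Including the $k-2$ isolated vertices, we obtain
$$\lambda_1=\dots=\lambda_{k-1}=0,\qquad\lambda_k=1<\lambda_{k+1}.$$
For $w^\circ=\theta\omega$ with $\theta>0$, the minimizer in (4) is therefore unique. It is $U^\circ=P+zz^\top/\nu$, where $P$ projects onto $\ker L(\omega)$. In particular, $D_e(U^\circ)=1/\nu$ on $R$.

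*The loss.* Put $g_e=\alpha_1/\nu+\alpha_2w^\circ_e$ on $R$ and $g_e=0$ elsewhere. Since $\alpha_1<G\nu$, we can fix $\theta$ so small that $\|g\|_\infty<G$. Take $y=w^\circ+\varepsilon g/G$ in (9). For small $\delta$,
$$\mathcal J(w^\circ+\delta)=\mathcal J(w^\circ)-\langle g,\delta\rangle+\frac G{2\varepsilon}\|\delta\|^2 .$$
Thus $w^\circ$ satisfies the optimality conditions of (5) when $w^{t-1}=w^\circ$, and it is a fixed point.

Because $\lambda_k<\lambda_{k+1}$, the sum of the $k$ smallest eigenvalues is smooth near $L(w^\circ)$, with gradient $U^\circ$. Edges off $R$ contribute the nonnegative first-order terms $|\delta_e|D_e(U^\circ)$. So there is a constant $c$, independent of $\varepsilon$, such that for small $\delta$,
$$\Omega(w^\circ+\delta)\ge\Omega(w^\circ)+\frac1\nu\sum_{e\in R}\delta_e-c\|\delta\|^2 .$$
The linear terms in $\Phi$ cancel by the choice of $g$, leaving
$$\Phi(w^\circ+\delta)-\Phi(w^\circ)\ge\Big(\frac G{2\varepsilon}-\alpha_1c\Big)\|\delta\|^2 .$$
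For small $\varepsilon$, the point $w^\circ$ is a strict local minimizer. Its support has only $k-1$ components, so $w^\circ\notin\mathcal B$. ∎
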